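# Long Steps with Inexact Gradients: The Optimal Iteration Exponent of the Inexact Gradient Method for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The step sizes are the only design freedom of the inexact gradient method. This study determines how much they can achieve for convex $L$-smooth functions, when they are non-negative and fixed in advance and the last iterate is returned. Let $R$ bound the initial distance to a minimizer, let $\varepsilon$ be the target objective gap, and put $K=LR^2/\varepsilon\ge16$ and $\beta=1/\log_2(1+\sqrt2)\approx0.786$. Suppose that the gradient errors have $\ell^p$ norm at most $\sigma$, where $2\le p<\infty$, and put $M=1+(5\sigma R/\varepsilon)^p$. In the worst case over all dimensions, the best step sizes need $M+M^{1-\beta}K^{\beta}$ iterations, up to a factor $K^{o(1)}$. This includes quadratically summable errors. If each error is merely bounded by $\delta$, every accuracy $\varepsilon\ge5R\delta$ is reached in $O(K^\beta\ln^2K)$ iterations, so the optimal exponent of the exact method survives down to a constant multiple of the noise floor. The upper bounds rest on a new schedule that attains the silver rate and amplifies bounded errors in the final gradient only polylogarithmically. The silver schedule itself can amplify them by $\sqrt N$ in $N$ iterations.

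**KEYWORDS.** Inexact Gradient Method. Smooth Convex Optimization. Step Size Acceleration.

**Paper topics** (Nonlinear Optimization, Continuous Optimization)

## 1. Introduction

Gradients obtained from finite differences, simulations, or truncated inner solvers contain errors that need not be random or centered. The simplest response is to run the gradient method unchanged, which gives the inexact gradient method (IGM). Macedo and Bueno [2025] analyzed this method for smooth, possibly non-convex functions. They proved that the gradient vanishes under quadratically summable errors for constant and variable step sizes below $1/L$, and under summable errors for diminishing step sizes. Their comparison of three strategies raises a broader question: among all step size sequences, which is best for a given error budget, and how fast is it? This study answers the question for convex objectives, up to a subpolynomial factor.

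For short steps and for momentum methods, the effect of errors is well understood. Bertsekas and Tsitsiklis [2000] established convergence with errors under diminishing step sizes. Schmidt et al. [2011] bounded the objective gap of the basic and accelerated methods in terms of weighted sums of the errors. Devolder et al. [2014] showed, in their oracle model, that acceleration entails an accumulation of errors.

Much less is known for long steps. Put

$$\rho=1+\sqrt2,\qquad \alpha=\log_2\rho\approx1.272,\qquad \beta=1/\alpha\approx0.786 .$$

With exact gradients, Altschuler and Parrilo [2025] showed that the silver schedule improves the rate of the gradient method from $N^{-1}$ to $N^{-\alpha}$. Grimmer et al. [2024] and Zhang and Jiang [2024] obtained this rate through rules for concatenating schedules. Ye and Liu [2026] proved that the exponent $\alpha$ is optimal, and Jeong and Hong [2026] proved optimality up to a constant. The robustness of long steps has been examined by experiments and computer-aided analysis under relative errors [Vernimmen and Glineur, 2025], and under centered sampling noise [arXiv:2612.50733]. To the best of our knowledge, the optimal rate under adversarial absolute errors has not been determined.

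Two main results are proved, both for convex $L$-smooth functions and predetermined non-negative step sizes. Theorem 4.4 gives, for each horizon $N\ge2$, a schedule depending only on $N$ and $L$ such that

$$\|\nabla F(\mathbf z_N)\|\le C\left(LRN^{-\alpha}+\delta\ln^{7/2}N\right)$$

whenever every error has norm at most $\delta$. Theorem 4.9 gives the iteration count stated in the abstract, with upper and lower bounds, for error budgets in $\ell^p$ with $2\le p\le\infty$. Its mixed term $M^{1-\beta}K^\beta$ shows that the costs of noise and curvature interact when acceleration comes from step sizes. With momentum, their sum suffices.

The upper bound extends the composition rule of Grimmer et al. [2024] and Zhang and Jiang [2024] to inexact runs. The main new idea is that errors are strongly amplified only at rare positions of a silver schedule, and these positions can be rebuilt at a constant total cost. The error-free part of the lower bound (Lemmas 2.2, 2.3, 4.6 and 4.7) follows the partition approach discussed by Jeong and Hong [2026]. The device of turning the gradient in a plane is, as far as we recall, due to Ye and Liu [2026]. No priority is claimed for these four lemmas. They are proved here because the argument needs information on the distribution of the step sizes, which the known rate alone does not provide.

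Section 2 collects the preliminary results. Section 3 defines the method and proves the composition rule. Section 4 contains the upper and lower bounds, Section 5 gives two examples, and Section 6 concludes.

## 2. Mathematical Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes an absolute constant that may change from line to line.

**Definition (Smoothness).** A differentiable function $F:\mathbb R^m\to\mathbb R$ is $L$-smooth if $\nabla F$ is Lipschitz continuous with constant $L$.

The first lemma is the standard representation of a smooth convex function as a Moreau envelope.

**Lemma 2.1 (Auxiliary Function).** *Let $F$ be convex and $1$-smooth, with minimizer $\mathbf z_\star$ and minimum $F_\star$. There is a convex function $\phi:\mathbb R^m\to\mathbb R\cup\{\infty\}$ with $\phi\ge F_\star=\phi(\mathbf z_\star)$ such that, for every $\mathbf z$, the vectors $\mathbf g=\nabla F(\mathbf z)$ and $\mathbf x=\mathbf z-\mathbf g$ satisfy*

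$$\phi(\mathbf x)=F(\mathbf z)-\tfrac12\|\mathbf g\|^2,\qquad \phi(\mathbf y)\ge\phi(\mathbf x)+\langle\mathbf g,\mathbf y-\mathbf x\rangle,\quad\forall\mathbf y\in\mathbb R^m. \tag{1}$$

*Proof.* Let $\phi$ be the supremum over $\mathbf z$ of the affine functions $\ell_{\mathbf z}(\mathbf y)=F(\mathbf z)-\frac12\|\mathbf g\|^2+\langle\mathbf g,\mathbf y-\mathbf x\rangle$. For a second triple $(\mathbf z',\mathbf g',\mathbf x')$,

$$\ell_{\mathbf z'}(\mathbf x')-\ell_{\mathbf z}(\mathbf x')=F(\mathbf z')-F(\mathbf z)-\langle\mathbf g,\mathbf z'-\mathbf z\rangle-\tfrac12\|\mathbf g'-\mathbf g\|^2 .$$

This is non-negative for convex $1$-smooth functions [Nesterov, 2004, Theorem 2.1.5]. Hence $\phi(\mathbf x')=\ell_{\mathbf z'}(\mathbf x')$, which gives (1). The choice $\mathbf z=\mathbf z_\star$ gives the remaining claims. □

The next two lemmas are used only for the lower bound.

**Lemma 2.2 (Silver Inequality).** *If $x,y\ge0$ and $x+y+xy=1$, then $x^\beta+y^\beta\ge1$.*

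*Proof.* Write $y=(1-x)/(1+x)$ and $f(x)=x^\beta+y^\beta$. Then $f(0)=f(1/\rho)=f(1)=1$. On $(0,1)$, the derivative $f'$ has the sign of

$$k(x)=(1-\beta)\ln(y/x)+2\ln(1+x)-\ln2 .$$

Since $x(1-x^2)k'(x)$ is a non-zero polynomial of degree at most two, $f'$ has at most three zeros. One is $1/\rho$, and Rolle's theorem gives one on each side of it. Thus $f$ has exactly one critical point in $(0,1/\rho)$, and it increases near $0$. It follows that $f\ge1$ on $[0,1/\rho]$. The symmetry between $x$ and $y$ covers the other interval. □

Consider a list $w_0,b_0,w_1,\dots,b_{n-1},w_n$ with $w_k>0$ and $b_k\ge0$. Deleting the entries $b_k$ with $k$ in a set $P$ leaves $|P|+1$ consecutive pieces. The *mass* of a piece is the sum of its entries. Define

$$U_P=\frac{\text{product of the masses of the pieces}}{\prod_{k\in P}b_k}\in(0,\infty],\qquad U=\min_PU_P .$$

**Lemma 2.3 (Partition Bound).** *Every such list satisfies $U^\beta\le\sum_{k=0}^nw_k^\beta$.*

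*Proof.* The proof is by induction on $n$, the case $n=0$ being trivial. Fix the $w_k$. The function $U$ is positive and continuous in $b\in[0,\infty)^n$. Any unbounded sequence of vectors $b$ has a subsequence along which a non-empty set $P$ of coordinates diverges and the others stay bounded, and then $U_P\to0$. Hence $U$ attains its maximum, and it suffices to treat a maximizer $b$.

Call $P$ *tight* if $U_P=U$. Adding an index $k$ with $b_k>0$ to $P$ multiplies $U_P$ by $AB/[b_k(A+b_k+B)]$, where $A$ and $B$ are the masses of the two new pieces. This factor increases with $A$ and $B$, so it does not increase when $P$ grows. Therefore $U_{P\cup P'}U_{P\cap P'}\le U_PU_{P'}$, and unions and intersections of tight sets are tight.

The value $U_P$ is strictly decreasing in $b_k$ if $k\in P$, and strictly increasing otherwise. By maximality, each index belongs to some tight set and is missed by another. Taking intersections shows that the empty set is tight at every maximizer.

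Let $P$ be a minimal non-empty tight set. Every tight set $P'$ contains $P$ or is disjoint from it. In the second case, $P$ lies in a single piece of $P'$. Indeed, $1=U_{P\cup P'}/U_{P'}$ is a product of one factor for each piece of $P'$, and each factor is at least $1$. So the union of $P'$ with the part of $P$ in any one piece is tight. Intersecting it with $P$ and using minimality proves the assertion.

Suppose that $P$ contains distinct indices $i,j$, with $b_i\ge b_j$. Multiply $b_i$ and divide $b_j$ by the same number slightly above $1$. This preserves $b_ib_j$ and increases $b_i+b_j$. Tight sets containing $P$ keep their value, and the other tight sets increase in value. The result is a maximizer at which the empty set is not tight, a contradiction.

Thus $P=\{k\}$ and $U=A+b_k+B=AB/b_k$. Lemma 2.2, with $x=A/U$ and $y=B/U$, gives $U^\beta\le A^\beta+B^\beta$. Since $\{k\}$ is tight, $A$ and $B$ are the values of $U$ for the two sublists. The induction hypothesis completes the proof. □

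## 3. Inexact Gradient Method (IGM)

Let $F:\mathbb R^m\to\mathbb R$ be convex and $L$-smooth, with a minimizer satisfying $\|\mathbf z_0-\mathbf z_\star\|\le R$, where $L,R>0$. A *schedule* is a finite list of non-negative step sizes. Given a schedule, the IGM is

$$\mathbf z_{k+1}=\mathbf z_k-t_k\left[\nabla F(\mathbf z_k)+\mathbf e_k\right],\qquad\|\mathbf e_k\|\le\delta_k,\qquad k=0,\dots,N-1. \tag{2}$$

The errors are otherwise arbitrary.

**Definition (Iteration Complexity).** Given $L,R,\varepsilon>0$, $\sigma\ge0$ and $p\in[2,\infty]$, let $N_p$ be the least $N$ for which some schedule of $N$ steps guarantees $F(\mathbf z_N)-F_\star\le\varepsilon$ for every dimension $m$, every $F$ and $\mathbf z_0$ as above, and all errors with $\|(\delta_k)\|_{\ell^p}\le\sigma$. If there is no such schedule, $N_p=\infty$.

Replacing $F$ by $F(R\,\cdot)/(LR^2)$ preserves the ratios

$$K=LR^2/\varepsilon,\qquad \nu=\sigma R/\varepsilon .$$

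Accordingly, **$L=R=1$ is assumed in all remaining lemmas and proofs.**

A schedule $(t_0,\dots,t_{n-1})$, possibly empty, has *size* $n+1$ and *span* $T=1+\sum_kt_k$. For a run of (2) from any starting point $\mathbf z_0$, put

$$\mathbf g=\nabla F(\mathbf z_n),\qquad\mathbf x=\mathbf z_n-\mathbf g,\qquad\mathbf E=\sum_kt_k\mathbf e_k .$$

The run is said to satisfy $\mathcal C(S,\mathcal E)$ if, for every $\mathbf y$ with $\phi(\mathbf y)<\infty$,

$$2T[\phi(\mathbf x)-\phi(\mathbf y)]+\|\mathbf x-\mathbf y\|^2+S\|\mathbf g\|^2\le\|\mathbf z_0-\mathbf y\|^2-2\langle\mathbf E,\mathbf x-\mathbf y\rangle+\mathcal E. \tag{3}$$

By (1), every run of the empty schedule satisfies $\mathcal C(1,0)$. If $S\ge T$ and $\|\mathbf z_0-\mathbf z_\star\|\le1$, then (1) and (3) with $\mathbf y=\mathbf z_\star$ give

$$\max\left\{2T[F(\mathbf z_n)-F_\star],\ S\|\nabla F(\mathbf z_n)\|^2\right\}\le1+\|\mathbf E\|^2+\mathcal E. \tag{4}$$

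Given schedules $\pi_1,\pi_2$ of spans $A,B$ and a number $\mu\ge0$, their *join* is the schedule $[\pi_1,1+\mu,\pi_2]$. Its span is $T=A+\mu+B$, and its size is the sum of the two sizes. In a run of the join, the subscripts $1$ and $2$ refer to the two parts, and $\mathbf E_0$ is $1+\mu$ times the error of the middle step. Put

$$\mathbf d=\mu\mathbf g_1+\mathbf E_0,\qquad\mathbf w=\mathbf x_1-\mathbf x_2 .$$

The second part then starts at $\mathbf x_1-\mathbf d$.

**Lemma 3.1 (Inexact Concatenation).** *Suppose that the two parts of a run satisfy $\mathcal C(S_1,\mathcal E_1)$ and $\mathcal C(S_2,\mathcal E_2)$. Let $\lambda\ge(A+\mu)/B$ and $\lambda'\ge0$, and put $\chi=\lambda B-A-\mu$ and $\Theta=1+\lambda+\lambda'$. Then the whole run satisfies $\mathcal C(\Theta S_2,\ \mathcal E_1+\Theta\mathcal E_2+Q)$, where*

$$\begin{aligned}Q={}&-S_1\|\mathbf g_1\|^2+(1+\lambda)\|\mathbf d\|^2-\lambda\|\mathbf w\|^2+\lambda'\|\mathbf w-\mathbf d\|^2\\&+2\chi\langle\mathbf g_1,\mathbf w\rangle+2\langle\lambda\mathbf E_2-\mathbf E_0-\mathbf E_1,\mathbf w\rangle .\end{aligned} \tag{5}$$

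*Proof.* Write $\Delta=\phi(\mathbf x_1)-\phi(\mathbf x_2)$. From (1),

$$2\mu[\phi(\mathbf x_1)-\phi(\mathbf y)]+\|\mathbf x_1-\mathbf d-\mathbf y\|^2\le\|\mathbf x_1-\mathbf y\|^2-2\langle\mathbf E_0,\mathbf x_1-\mathbf y\rangle+\|\mathbf d\|^2 .$$

Adding (3) for both parts, with $\mathbf E=\mathbf E_0+\mathbf E_1+\mathbf E_2$, yields

$$\begin{aligned}&2T[\phi(\mathbf x_2)-\phi(\mathbf y)]+2(A+\mu)\Delta+\|\mathbf x_2-\mathbf y\|^2+S_1\|\mathbf g_1\|^2+S_2\|\mathbf g_2\|^2\\&\qquad\le\|\mathbf z_0-\mathbf y\|^2-2\langle\mathbf E,\mathbf x_2-\mathbf y\rangle-2\langle\mathbf E_0+\mathbf E_1,\mathbf w\rangle+\|\mathbf d\|^2+\mathcal E_1+\mathcal E_2 .\end{aligned}$$

Inequality (3) for the second part at $\mathbf y=\mathbf x_1$ and at $\mathbf y=\mathbf x_2$, and inequality (1), give respectively

$$\begin{aligned}-2B\Delta+\|\mathbf w\|^2+S_2\|\mathbf g_2\|^2&\le\|\mathbf d\|^2+2\langle\mathbf E_2,\mathbf w\rangle+\mathcal E_2,\\S_2\|\mathbf g_2\|^2&\le\|\mathbf w-\mathbf d\|^2+\mathcal E_2,\\2\Delta&\le2\langle\mathbf g_1,\mathbf w\rangle .\end{aligned}$$

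Add these with the weights $\lambda$, $\lambda'$ and $\chi$. The terms in $\Delta$ cancel, and the claim follows. □

The sensitivity of a schedule to errors can now be tracked by one number. Fix $\eta\in(0,1]$, and let $C_1$ be the absolute constant in (8) below.

**Definition (Load).** A schedule of span $T$ *has load* $W\ge0$ if, for every $F$ and $\delta$, each of its runs with errors bounded by $\delta$ satisfies

$$\mathcal C\left((1-\eta W)T^2,\ C_1WT^2\delta^2/\eta\right).$$

A schedule with load $W$ also has every larger load. The empty schedule has load $0$.

**Lemma 3.2 (Load of a Join).** *Let $\pi_1,\pi_2$ have spans $A\le B$ and loads $W_1,W_2$. If $\mu\ge0$ and*

$$(1+\mu/A)^2\le2-\eta(11W_1+1), \tag{6}$$

*then their join has load $W_2+1.1\,W_1(A/T)^2+A/T$.*

*Proof.* Condition (6) implies $\mu\le A/2$ and $\eta(11W_1+1)\le1$. Define $\lambda$, $\zeta$ and $\lambda'$ by

$$\lambda=\frac{T(A+\mu)}{B(B+\mu)},\qquad\zeta T^2=\eta\,(1.1\,W_1A^2+AB),\qquad\Theta B^2=(1-\zeta)T^2 .$$

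Then $\lambda\le3A/B$, $\zeta T^2\le AB$, and $\chi=A(A+\mu)/(B+\mu)\in[0,A]$. Substitution shows that

$$\kappa:=\frac{(A+\mu)(AB-\mu T)}{B+\mu}=A^2-\mu^2-2\chi\mu=B(\chi-\lambda\mu)=(1+2\lambda)B^2-T^2. \tag{7}$$

In particular, $\kappa\le B\chi$, and so

$$\lambda'B^2=\lambda B^2-\kappa-\zeta T^2\ge B(A+\mu)-AB\ge0 .$$

Thus Lemma 3.1 applies. Moreover, $\chi\le A$ and (6) give $\kappa\ge2A^2-(A+\mu)^2\ge\eta(11W_1+1)A^2$.

Put $\mathbf u=(\mathbf w-\mathbf d)/B$, so that $\mathbf w=\mu\mathbf g_1+B\mathbf u+\mathbf E_0$. Regard (5) as a quadratic form in $\mathbf g_1,\mathbf u,\mathbf E_0,\mathbf E_1,\mathbf E_2$. By (7), the terms free of the $\mathbf E_i$ add up to

$$Q_0=\eta W_1A^2\|\mathbf g_1\|^2-\zeta T^2\|\mathbf u\|^2-\kappa\|\mathbf g_1-\mathbf u\|^2 .$$

Since $\|\mathbf g_1\|^2\le1.1\|\mathbf u\|^2+11\|\mathbf g_1-\mathbf u\|^2$, it follows that

$$Q_0\le-\eta AB\|\mathbf u\|^2-\eta A^2\|\mathbf g_1-\mathbf u\|^2 .$$

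Each of $\mathbf E_0$, $\mathbf E_1$ and $\lambda\mathbf E_2$ has norm at most $3A\delta$, because $A\ge1$. Also $\lambda\le3$ and $\mu,\chi\le A\le B$. The remaining terms of (5) therefore satisfy

$$Q-Q_0\le C\left(AB\delta\|\mathbf u\|+A^2\delta\|\mathbf g_1-\mathbf u\|+A^2\delta^2\right).$$

Young's inequality now gives an absolute constant $C_1$ such that

$$Q\le C_1AB\delta^2/\eta. \tag{8}$$

Let $W$ be the asserted load. Then $\Theta S_2=(1-\zeta)(1-\eta W_2)T^2\ge(1-\eta W)T^2$, and

$$\mathcal E_1+\Theta\mathcal E_2+Q\le\frac{C_1\delta^2}{\eta}\left(W_1A^2+W_2T^2+AB\right)\le\frac{C_1WT^2\delta^2}{\eta}.\qquad\square$$

## 4. Convergence Analysis

This section treats constant step sizes, constructs the robust long-step schedules, and bounds what arbitrary step sizes can do. The last subsection combines these results.

### 4.1. Constant Step Size

The first estimate is of a standard type; compare Schmidt et al. [2011].

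**Lemma 4.1 (Short Steps).** *If $t_k\equiv t\in(0,1]$ and $D=t\sum_k\delta_k$, then*

$$F(\mathbf z_N)-F_\star\le\frac{1+2D(1+D)}{2Nt}+\frac t2\sum_k\delta_k^2 .$$

*Proof.* Smoothness and convexity give, for every $\mathbf y$,

$$2t[F(\mathbf z_{k+1})-F(\mathbf y)]+\|\mathbf z_{k+1}-\mathbf y\|^2\le\|\mathbf z_k-\mathbf y\|^2-2t\langle\mathbf e_k,\mathbf z_{k+1}-\mathbf y\rangle .$$

The choice $\mathbf y=\mathbf z_k$ yields $F(\mathbf z_{k+1})\le F(\mathbf z_k)+t\delta_k^2/2$. The exact gradient step is nonexpansive, so $\|\mathbf z_k-\mathbf z_\star\|\le1+D$. Summing with $\mathbf y=\mathbf z_\star$ then yields $2t\sum_{k=1}^N[F(\mathbf z_k)-F_\star]\le1+2D(1+D)$. The two estimates imply the claim. □

**Lemma 4.2 (Basic Schedules).** *Let $\eta\le7/16$. For every real $T\ge5$, there is a constant schedule of span $T$, size at most $T$, and load $1+\ln T$.*

*Proof.* Put $n=\lfloor T\rfloor$ and $\mu=(T-n)/(n-1)\le1/4$. Start from the empty schedule and join an empty schedule on its left $n-1$ times, always with this $\mu$. Condition (6) holds, and Lemma 3.2 gives the load $\sum_{j=2}^n(1.1j^{-2}+j^{-1})\le1+\ln T$. □

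### 4.2. Long Step Sizes

Joins of equal spans with nearly maximal $\mu$ produce the silver rate, but their load grows geometrically with the depth. Very unequal joins are slower, but they reduce the load. The next construction gives each part of the schedule a load budget and uses unequal joins only where the budget runs low.

**Lemma 4.3 (Robust Schedules).** *For every real $T_*\ge5$, there is a schedule of span $T_*$ and size at most $CT_*^\beta$ whose runs with errors bounded by $\delta$ satisfy $\mathcal C(T_*^2/2,\ VT_*^2\delta^2)$, where $V=C\ln^7T_*$.*

*Proof.* Set

$$\Lambda=100+\ln T_*,\quad G=(250\Lambda)^2,\quad\overline W=G\Lambda^2,\quad\eta=\frac1{6\Lambda\overline W},\quad r=\rho-\frac1\Lambda .$$

If $W_1\le\overline W$, then $\eta(11W_1+1)\le2/\Lambda$, so (6) holds for all $0\le\mu\le(r-2)A$. Define $\beta_1$ by $r^{\beta_1}=2+1/\Lambda$. Then $3/4<\beta\le\beta_1<1$ and $\beta_1-\beta\le C/\Lambda$. Put $f(W)=1+\sqrt{G/W}$.

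*Claim.* For all $T\in[5,T_*]$ and $W\in[6\Lambda,\overline W]$, there is a schedule $\pi(T,W)$ of span $T$, load $W$, and size at most $2f(W)T^{\beta_1}$.

The construction is recursive. Every recursive call at least halves the span, so the recursion terminates.

*Case 1: $T<15$.* Use Lemma 4.2. The load is at most $6\Lambda$, and the size is at most $T\le2T^{\beta_1}$.

*Case 2: $T\ge15$ and $W\ge10\Lambda$.* Put $A=T/r$, $W_1=\min\{2W,\overline W\}$ and $W_2=0.6W$. Join $\pi(A,W_1)$ and $\pi(A,W_2)$ with $\mu=(r-2)A$. Since $r\ge2.4$, the load is at most

$$0.6W+2.2W/r^2+1/r\le0.982W+0.42\le W .$$

Because $2^{-1/2}+0.6^{-1/2}<2$ and $\sqrt{G/\overline W}=1/\Lambda$,

$$f(W_1)+f(W_2)\le2f(W)+1/\Lambda\le r^{\beta_1}f(W).$$

This is the required bound on the size.

*Case 3: $T\ge15$ and $W<10\Lambda$.* Put $T_j=(1-1/G)^jT$, and let $J\ge0$ be the first index with $T_J<5G$. Then $T_J\ge5$ and $J\le G\Lambda$. Start from the basic schedule of span $T_J$. For $j=J-1,\dots,0$, join $\pi(T_j/G,G)$ on its left with $\mu=0$, which gives the span $T_j$. Each join adds $2.1/G$ to the load. The final load is therefore at most $1+3.1\Lambda\le W$. Since $f(G)=2$, the size is at most

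$$T_J+4\sum_{j<J}(T_j/G)^{\beta_1}\le(5G)^{1/4}T^{\beta_1}+\frac{4G^{1-\beta_1}}{\beta_1}T^{\beta_1}\le10\,G^{1/4}T^{\beta_1}.$$

As $f(W)\ge\sqrt{G/(10\Lambda)}=5G^{1/4}$, the claim is proved.

Finally, take $\pi(T_*,G)$. Its size is at most $4T_*^{\beta_1}\le CT_*^\beta$. Moreover, $\eta G\le1/2$ and $C_1G/\eta=6C_1G^2\Lambda^3\le C\ln^7T_*$. □

**Theorem 4.4 (Silver Rate with Bounded Errors).** *For every $T\ge5$, there is a schedule of $N\le CT^\beta$ steps, depending only on $T$ and $L$, with the following property. If $F$ is convex and $L$-smooth, $\|\mathbf z_0-\mathbf z_\star\|\le R$, and $\|\mathbf e_k\|\le\delta$ for all $k$, then*

$$F(\mathbf z_N)-F_\star\le\frac{LR^2}{2T}+\frac{CT\delta^2\ln^7T}{L},\qquad\|\nabla F(\mathbf z_N)\|\le\frac{\sqrt2LR}{T}+C\delta\ln^{7/2}T .$$

*In particular, for every $N\ge2$, some schedule of $N$ steps guarantees $\|\nabla F(\mathbf z_N)\|\le C(LRN^{-\alpha}+\delta\ln^{7/2}N)$.*

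*Proof.* Apply (4) to the schedule of Lemma 4.3, using $\|\mathbf E\|\le T\delta$. For the last statement, take $T=(N/C)^\alpha$ and pad the schedule with zero steps. If this $T$ is less than $5$, then $N$ is bounded and zero steps alone suffice. □

Repeating such a schedule spreads the effect of the errors. It also removes the logarithm from the noise floor of the objective gap.

**Lemma 4.5 (Repetition).** *Let $H\ge5$, and join $J\ge1$ copies of the schedule of span $H$ from Lemma 4.3, always with $\mu=0$. Put $T=JH$. If $p\in[2,\infty]$ and $\|(\delta_k)\|_{\ell^p}\le\sigma$, then*

$$F(\mathbf z_N)-F_\star\le\frac1{2T}+\frac{T\sigma^2}2\left[11J^{-2/p}+\frac{C(1+\ln J)\ln^7H}{J}\right].$$

*Proof.* Number the copies from the end. Let $d_i$ be the largest error norm in copy $i$ and in the unit step that follows it, if there is one. Let $\bar d_i$ be the mean of $d_1,\dots,d_i$.

The last copy satisfies $\mathcal C(H^2/2,\mathcal E^{(1)})$ with $\mathcal E^{(1)}=VH^2d_1^2$. Apply Lemma 3.1 to copy $i$ and the last $i-1$ copies, with $\lambda=1/(i-1)$ and $\lambda'=0$. Then $\chi=0$ and $\Theta=i/(i-1)$. Maximizing (5) over $\mathbf w$ gives

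$$Q\le2d_i^2+(i-1)\|\lambda\mathbf E_2-\mathbf E_0-\mathbf E_1\|^2\le2d_i^2+2(i-1)H^2\left(d_i^2+\bar d_{i-1}^{\,2}\right).$$

Inductively, the last $i$ copies satisfy $\mathcal C(iH^2/2,\mathcal E^{(i)})$, where

$$\frac{\mathcal E^{(i)}}i\le\frac{\mathcal E^{(i-1)}}{i-1}+H^2\left[\frac{(V+1)d_i^2}i+2d_i^2+2\bar d_{i-1}^{\,2}\right].$$

Hardy's inequality gives $\sum_i\bar d_i^{\,2}\le4\sum_id_i^2$, and the Cauchy–Schwarz inequality gives $\|\mathbf E\|^2\le JH^2\sum_id_i^2$. Since $JH^2/2\ge T$, inequality (4) yields

$$2T[F(\mathbf z_N)-F_\star]\le1+\frac{T^2}J\left[11\sum_id_i^2+(V+1)\sum_i\frac{d_i^2}i\right].$$

To conclude, note that $\sum_id_i^2\le J^{1-2/p}\sigma^2$ and $d_i\le\sigma$. □

### 4.3. Arbitrary Step Sizes

In this subsection the gradients are exact. The aim is to show that, in any successful schedule, the steps of size at most $H$ add up to little more than $NH^{1-\beta}$.

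Fix $\omega\in(0,1/2]$, put $a=1+\omega$, and define

$$\mathcal K=\{(u,v):u^2/a^2+v^2\le1,\ u\ge\omega v\ge0\},\qquad\Psi(X,Y)=\max_{(u,v)\in\mathcal K}\{uX+vY-u^2-v^2\}.$$

The gradient of $\Psi$ at $(X,Y)$ is the projection of $(X,Y)/2$ onto $\mathcal K$. Thus $\Psi$ is convex, non-negative and $\frac12$-smooth. In addition,

$$X\le0\ \text{ and }\ \omega X+Y\le0\quad\Longrightarrow\quad\Psi(X,Y)=0,\ \ \nabla\Psi(X,Y)=\mathbf 0. \tag{9}$$

If $(u,v)\in\mathcal K$ lies on the ellipse $u^2/a^2+v^2=1$ and $r\ge0$, then

$$\nabla\Psi\left((2+r/a^2)u,\ (2+r)v\right)=(u,v). \tag{10}$$

Let $(u_*,v_*)$ be the point of this arc with $u_*=\omega v_*$. Let $(X_*,Y_*)$ be the corresponding argument in (10) for $r=2a$. Then $1-\omega\le v_*\le1$, $X_*\le4u_*$ and $Y_*\le5v_*$.

**Lemma 4.6 (Turning the Gradient).** *There is a constant $c_\omega>0$ with the following property. For any schedule with step sum $s$, the exact gradient method on $\Psi$ has a run in the open positive quadrant that ends at $(X_*,Y_*)$ and starts at a point $(X,Y)$ with*

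$$X+Y/\omega\le c_\omega+(1+2\omega)s .$$

*Proof.* The run is built backwards. Suppose that $(X',Y')$ has the form in (10), with parameters $r'\ge2a$ and $u',v'>0$, and let $t$ be the preceding step. Consider

$$u=\frac{X'}{2+r/a^2-t},\qquad v=\frac{Y'}{2+r-t}.$$

At $r=r'+a^2t$, one has $u=u'$ and $v\le v'$. As $r$ decreases, either $u$ tends to infinity or $r$ reaches $r'+t$, where $v=v'$ and $u\ge u'$. Hence some $r\ge r'+t$ puts $(u,v)$ on the ellipse with $u\ge u'$ and $0<v\le v'$. In particular, $(u,v)\in\mathcal K$. By (10), a step of size $t$ from the corresponding point $(X,Y)$ leads to $(X',Y')$.

Since $r\ge2a$, one has $2+r\ge a(2+r/a^2)$. Bernoulli's inequality gives

$$\frac{X'}X=1-\frac t{2+r/a^2}\le1-\frac{at}{2+r}\le\left(\frac{Y'}Y\right)^a .$$

The starting point therefore satisfies $Y\le Y_*(X/X_*)^{1/a}$. It also satisfies $X\le X_*+as$, because $u\le a$. As $1/a<1$, the claim follows. □

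**Lemma 4.7 (Propagation of Overshoots).** *Select steps $\tau_1,\dots,\tau_n>5$ from a schedule, in their original order, where $n\ge0$. Let $s_1,\dots,s_{n+1}$ be the step sums before, between and after them. There is a convex $1$-smooth function on $\mathbb R^{n+1}$ and an exact run with $\|\mathbf z_0-\mathbf z_\star\|=1$ such that*

$$F(\mathbf z_N)-F_\star\ge\frac1{4(1+s_{n+1})}\prod_{i=1}^n\left[\frac{(1-\omega)(\tau_i-5)}{c_\omega+(1+2\omega)s_i+\omega\tau_i}\right]^2. \tag{11}$$

*Proof.* For $i\le n$, let $(X_i,Y_i)$ be the starting point given by Lemma 4.6 for the steps counted in $s_i$. Beginning with $D_1=1$ and $y_0=0$, define

$$\theta_i=\frac{D_i}{X_i+Y_i/\omega+\omega\tau_i},\qquad y_i=\theta_iY_i,$$

$$l_i=y_{i-1}+\theta_i\left(Y_i/\omega+\omega\tau_i\right),\qquad D_{i+1}=\theta_i(\tau_iv_*-Y_*)>0 .$$

Put $\theta_{n+1}=D_{n+1}/(2+2s_{n+1})$ and

$$F(\boldsymbol\xi)=\sum_{i=1}^n\theta_i^2\,\Psi\!\left(\frac{\xi_i-l_i}{\theta_i},\frac{y_i-\xi_{i+1}}{\theta_i}\right)+\max_{0\le u\le\theta_{n+1}}\{u(\xi_{n+1}-y_n)-u^2\}.$$

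Each of the $n+1$ terms is convex, non-negative and $\frac12$-smooth. Terms whose indices have equal parity use disjoint coordinates, so $F$ is $1$-smooth. By (9), a term $j\le n$ and its gradient vanish in each of two situations:

- (a) $\xi_j\le y_{j-1}$ and $\xi_{j+1}=0$;
- (b) $\xi_j\le l_j$ and $\xi_{j+1}\ge y_j$.

The last term and its gradient vanish when $\xi_{n+1}\le y_n$. Thus the origin is a minimizer and $F_\star=0$.

Start at $(1,0,\dots,0)$. Let phase $i$ consist of the steps counted in $s_i$, followed by $\tau_i$ if $i\le n$. By induction, phase $i$ begins with

$$\xi_j\in[y_{j-1},l_j]\ \ (j<i),\qquad\xi_i=y_{i-1}+D_i,\qquad\xi_j=0\ \ (j>i).$$

Indeed, for $i\le n$ the argument of term $i$ then equals $(X_i,Y_i)$. As long as only this term is active, its argument follows the run of Lemma 4.6, so $\xi_i>l_i$ and $0\le\xi_{i+1}<y_i$. These inequalities keep all other terms inactive. The step $\tau_i$ is therefore taken from $(X_*,Y_*)$. It produces $\xi_{i+1}=y_i+D_{i+1}$ and $\xi_i=l_i+\theta_i(X_*-\tau_iu_*)\in[y_{i-1},l_i]$, which closes the induction.

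In the final phase only the last term is active, and its slope remains $\theta_{n+1}$. The final value is $D_{n+1}^2/[4(1+s_{n+1})]$. Since $\tau_iv_*-Y_*\ge(1-\omega)(\tau_i-5)$, Lemma 4.6 gives (11). □

**Lemma 4.8 (Distribution of the Step Sizes).** *Let $0<\gamma<\beta$ and $K\ge16$. Suppose that a schedule of $N\ge1$ steps guarantees $F(\mathbf z_N)-F_\star\le1/K$ for all exact runs. Then, for a constant $C_\gamma$ depending only on $\gamma$,*

$$K^\gamma\le C_\gamma N\qquad\text{and}\qquad\sum_{k:\,t_k\le H}t_k\le C_\gamma NH^{1-\gamma},\quad\forall H\in(0,K/16].$$

*Proof.* Choose $\omega$ so small that $\vartheta=(6\omega)^\beta$ satisfies $4\vartheta\beta\le\beta-\gamma$. Fix $h\in(0,K/16]$ and form the list of Lemma 2.3 with

$$b_k=(1-\omega)\max\{t_k-5,0\},\qquad w_k=c_\omega+5+3\omega t_k\quad(k<N),\qquad w_N=1+h .$$

For $k<N$, one has $w_k+b_k\ge(1+2\omega)t_k$ and $w_k\ge c_\omega+\omega t_k$. Consider any set $P$ of $n$ indices with $b_k>0$, and select the corresponding steps in Lemma 4.7. The first $n$ masses are at least the denominators in the product in (11). The last mass is at least $1+s_{n+1}+h\ge2\sqrt{h(1+s_{n+1})}$. Since (11) is at most $1/K$, it follows that

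$$U\ge\sqrt{hK}\ge4h. \tag{12}$$

Let $n(h)$ be the number of indices with $b_k\ge h$. Delete these entries, and let $\Omega_j$ be the sum of the $w_k^\beta$ in piece $j$. Define $x_j=\Omega_j/b^\beta$, where $b$ is the deleted entry that follows piece $j$, and $b=h$ for the last piece. Partition each piece optimally. Lemma 2.3 and (12) give

$$\prod_jx_j\ge(U/h)^\beta\ge4^\beta>e .$$

From $\ln x\le x-1$, one obtains $\sum_jx_j\ge n(h)+2$.

On the other hand, with $c'=(c_\omega+13)^\beta$, one has $w_k^\beta\le c'+\vartheta b_k^\beta$ for $k<N$, and $w_N^\beta\le c'+h^\beta$. Therefore

$$\sum_jx_j\le\vartheta n(h)+1+h^{-\beta}\Big[c'(N+1)+\vartheta\sum_{b_k<h}b_k^\beta\Big].$$

As $\vartheta\le1/2$, the two bounds imply

$$[n(h)+1]\,h^\beta\le2c'(N+1)+2\vartheta\sum_{b_k<h}b_k^\beta. \tag{13}$$

Let $Z$ be the supremum of $[n(h)+1]h^\gamma$ over $0<h\le K/16$, which is finite. Then

$$\sum_{b_k<h}b_k^\beta\le\int_0^h\beta u^{\beta-1}n(u)\,du\le\frac{\beta Z}{\beta-\gamma}\,h^{\beta-\gamma}.$$

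For $h\ge1$, inequality (13) now gives $[n(h)+1]h^\gamma\le2c'(N+1)+Z/2$. For $h<1$, the left side is at most $N+1$. Hence $Z\le4c'(N+1)$.

The choice $h=K/16$ proves the first assertion. The second is trivial for $H\le1$. For $H>1$, the inequalities $b_k\le t_k\le5+2b_k$ give

$$\sum_{t_k\le H}t_k\le5N+2\int_0^Hn(u)\,du\le5N+\frac{2Z}{1-\gamma}H^{1-\gamma}\le C_\gamma NH^{1-\gamma}.\qquad\square$$

### 4.4. Optimal Step Sizes

Lemma 4.8 says that a fast schedule must concentrate its step sum in a few long steps. An adversary with a limited error budget can attack precisely those steps. The following theorem quantifies this conflict.

**Theorem 4.9 (Iteration Complexity of the IGM).** *Let $K=LR^2/\varepsilon\ge16$, $\nu=\sigma R/\varepsilon$ and $0<\gamma<\beta$.*

*(i) If $2\le p<\infty$ and $M=1+(5\nu)^p$, then*

$$c_{p,\gamma}\left(M+M^{1-\gamma}K^\gamma\right)\ \le\ N_p\ \le\ C\left(M+M^{1-\beta}K^\beta\ln^2K\right),$$

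*where $c_{p,\gamma}>0$ depends only on $p$ and $\gamma$.*

*(ii) If $\nu\le1/5$, then $c_\gamma K^\gamma\le N_\infty\le CK^\beta\ln^2K$, where $c_\gamma>0$ depends only on $\gamma$. If $\nu>5$, then $N_\infty=\infty$.*

*Proof.* In the normalization, $\varepsilon=1/K$ and $\sigma=\nu/K$.

*Upper bounds.* For $p=\infty$ and $\nu\le1/5$, put $M=1$. In all cases, $\nu^2\le M$, and $\nu J^{-1/p}\le1/5$ whenever $J\ge M$. Let $J=\lceil C_2M\ln^8K\rceil$, with a sufficiently large absolute constant $C_2$.

If $J\le K/5$, apply Lemma 4.5 with $H=K/J$. It gives

$$F(\mathbf z_N)-F_\star\le\frac\varepsilon2\left[1+\frac{11}{25}+\frac{CM\ln^8K}J\right]\le\varepsilon .$$

The number of steps is at most $CJH^\beta=CJ^{1-\beta}K^\beta$.

If $J>K/5$, apply Lemma 4.1 with $N=\lceil\max\{K,M\}\rceil$ and $t=K/N$. Hölder's inequality gives $D\le\nu N^{-1/p}\le1/5$ and $t\sum_k\delta_k^2\le\varepsilon/25$. The gap is then at most $0.76\,\varepsilon$. Moreover, $N\le1+M+K$ and $K\le(5J)^{1-\beta}K^\beta$.

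Since $8(1-\beta)<2$, both cases yield the stated upper bounds.

*Lower bounds.* Consider any schedule that guarantees the accuracy $\varepsilon$. Put $\Sigma=\sum_kt_k$, and let $q\in[1,2]$ be conjugate to $p$. Choose tolerances with $\|(\delta_k)\|_{\ell^p}\le\sigma$ and $\sum_kt_k\delta_k=\sigma\|t\|_{\ell^q}$. In one dimension, take $z_0=1$, $e_k=-\delta_k$, and

$$F(z)=\max_{0\le u\le u_0}\{uz-u^2/2\},\qquad u_0=\frac{1+\sigma\|t\|_{\ell^q}}{1+2\Sigma}.$$

The origin is a minimizer. Since $F'\le u_0$, one has $z_N\ge1+\sigma\|t\|_{\ell^q}-u_0\Sigma$. Thus

$$\varepsilon\ge F(z_N)\ge\frac{(1+\sigma\|t\|_{\ell^q})^2}{2+4\Sigma}.$$

As $K\ge16$, this forces $\Sigma\ge3.5$, and hence

$$K\le5\Sigma,\qquad\nu^2\|t\|_{\ell^q}^2\le5\Sigma K. \tag{14}$$

By Hölder's inequality and (14), $\nu\Sigma\le\nu N^{1/p}\|t\|_{\ell^q}\le5N^{1/p}\Sigma$. For $p=\infty$ this requires $\nu\le5$, and Lemma 4.8 completes the proof of (ii). For $p<\infty$ it gives $N\ge\max\{1,(\nu/5)^p\}$, which is at least a constant multiple of $M$.

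It remains to obtain the mixed term in (i). If $\nu^p\le16\cdot10^{p-1}$, then $M$ is bounded in terms of $p$, and the inequality $K^\gamma\le C_\gamma N$ suffices. Otherwise, put $H=10^{p-1}K\nu^{-p}\le K/16$. Since $q\le2$, (14) gives $\|t\|_{\ell^q}^q\le5\Sigma K^{q-1}\nu^{-q}$. Consequently,

$$\sum_{t_k>H}t_k\le H^{1-q}\|t\|_{\ell^q}^q\le\frac\Sigma2 .$$

The guarantee covers exact runs, so Lemma 4.8 applies and yields

$$\frac K{10}\le\frac\Sigma2\le\sum_{t_k\le H}t_k\le C_\gamma NH^{1-\gamma}.$$

Substituting $H$ gives $N\ge c_{p,\gamma}M^{1-\gamma}K^\gamma$. □

When $M\le K$, the two bounds in (i) differ by at most a constant times $K^{\beta-\gamma}\ln^2K$. When $M>K$, they differ by at most a constant times $\ln^2K$. Since $\gamma<\beta$ is arbitrary, they agree up to a factor $K^{o(1)}$ for each fixed $p$, uniformly in $\sigma$.

## 5. Illustrative Examples

Both examples are analytic; no numerical experiment was performed.

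**The silver schedule amplifies errors.** The silver schedules are defined by $\pi_1=(\sqrt2)$ and $\pi_{n+1}=[\pi_n,1+\rho^{n-1},\pi_n]$, so $\pi_n$ has $N=2^n-1$ steps. Take $F(z)=z^2/2$ and $z_0=0$. Errors $\pm\delta$ with suitable signs give

$$|F'(z_N)|=\delta\,\Gamma_n,\qquad\Gamma_n=\sum_kt_k\prod_{j>k}|1-t_j| .$$

By induction, the product of $|1-t_j|$ over $\pi_n$ equals $\rho^{-n}$. Hence $\Gamma_{n+1}\ge(1+\rho^{-1})\Gamma_n=\sqrt2\,\Gamma_n$. Since $\Gamma_1=\sqrt2$,

$$|F'(z_N)|\ge\delta\sqrt{N+1}.$$

Thus the silver schedule does not satisfy Theorem 4.4, even on a scalar quadratic.

**Quadratically summable errors.** Let $L=R=1$ and $\sum_k\delta_k^2\le\varepsilon^{\theta}$, with $\theta\ge0$ fixed. By Theorem 4.9, $N_2=\varepsilon^{-e(\theta)+o(1)}$ as $\varepsilon\to0$, with the following exponents.

| Error budget | Exponent $e(\theta)$ | Effect of long steps |
|---|---|---|
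| $0\le\theta\le1$ | $2-\theta$ | no polynomial gain |
| $1<\theta<2$ | $\beta+(1-\beta)(2-\theta)$ | partial acceleration |
| $\theta\ge2$ | $\beta$ | same exponent as with exact gradients |

For comparison, Proposition 2 of Schmidt et al. [2011] bounds the gap of the accelerated gradient method with step size $1/L'$, where $L'\ge L$, by

$$\frac{2L'}{(N+1)^2}\Big(R+\frac2{L'}\sum_{k=0}^{N-1}(k+1)\delta_k\Big)^2 .$$

The choice $L'=\max\{L,N^{3/2}\sigma/R\}$ shows that $O(\sqrt K+M)$ iterations suffice for that method when $p=2$.

At $\theta=3/2$, for instance, the noise term $M$ has exponent $1/2$, and momentum attains this exponent. The exact gradient method with optimal steps has exponent $0.786$. The best IGM has exponent $(1+\beta)/2\approx0.893$, which exceeds both.

## 6. Conclusions and Future Research

For smooth convex objectives and error budgets in $\ell^p$ with $p\ge2$, this study identifies the optimal iteration exponent of the IGM with predetermined non-negative step sizes. Uniformly bounded errors leave the silver exponent intact for every accuracy $\varepsilon\ge5R\delta$. Quadratically summable errors produce three regimes, and in the middle one the costs of noise and curvature multiply.

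The results have limitations. The upper and lower bounds differ by a subpolynomial factor, and the lower bound uses dimensions up to $N+1$. The schedules depend on the horizon. The constants in Lemma 4.3 are large, so the construction establishes an asymptotic rate and is not proposed as a practical schedule. Natural next steps are to close the remaining gap, to treat $1\le p<2$, and to study horizon-free schedules and constrained problems.

## References

Altschuler, J. M. and Parrilo, P. A. (2025). Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. *Mathematical Programming*. arXiv:2309.16530.

arXiv:2612.50733. The Sample Cost of Long Gradient Steps. Preprint.

Bertsekas, D. P. and Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642.

Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75.

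Grimmer, B., Shu, K., and Wang, A. L. (2024). Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

Jeong, Y. and Hong, Y. (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.

Macedo, H. G. and Bueno, L. F. (2025). Convergence analysis of an inexact gradient method for smooth optimization. In *57º Simpósio Brasileiro de Pesquisa Operacional*. DOI: 10.59254/sbpo-2025-212676.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer, Boston.

Schmidt, M., Le Roux, N., and Bach, F. (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems*, volume 24.

Vernimmen, P. and Glineur, F. (2025). Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730.

Ye and Liu (2026). Preprint on the optimality of the silver exponent; reference [47] of Jeong and Hong (2026).

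Zhang, Z. and Jiang, R. (2024). Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.
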